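# Twin Survival Models: Optimal Error Exponents for Misspecified Survival Causal Inference under Unknown Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual survival curves are usually fitted by minimizing a loss on censored data, and then judged by their integrated squared error. We determine what can be guaranteed when the best of finitely many candidate models has error $\varepsilon$. We assume bounded event hazards, ignorability, positivity and conditionally independent censoring, with no censoring model and no regularity in the covariates.

We construct a randomized trial and two models that have exactly the same joint law of prediction, treatment and observed outcome. One has error at most $\varepsilon$. The other has treatment-effect error at least of order $\varepsilon^{1/3}$, up to a logarithmic factor. As a result, loss minimization cannot guarantee an exponent better than $1/3$. A discretized loss with about $\varepsilon^{-1/3}$ time intervals attains this exponent. The best exponent over all estimators is $2/3$. When the censoring hazard is bounded, the two exponents become $1/2$ and $1$. We obtain all four exponents for every Hölder smoothness of the event hazards in time.

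## 1 Introduction

The Conditional Average Treatment Effect (CATE) for a survival outcome is the difference between an individual's survival curves under treatment and under control. Abraich, Guilloux and Hanczar [1] estimate it with SurvCaus, a network trained on a discretized censored likelihood with a penalty that balances the treatment groups. Their theory bounds the error of the CATE by a likelihood excess risk. Their experiments report a different quantity, the integrated error of the two survival curves.

These quantities can be far apart. The excess risk measures how well the model matches the true densities, and a model can match the curves closely while missing the densities. One would therefore like a stronger guarantee: if some candidate has accurate curves, then the selected model should have a comparably accurate CATE. Without censoring, least squares provides this guarantee under positivity.

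We show how much of it can be kept when the censoring law is unknown. A power of the approximation error is lost by loss minimization, whatever the loss. This already happens in randomized trials, where every representation is perfectly balanced.

Suppose that the true and candidate event hazards are $r$-Hölder in time, where $r=0$ means bounded. Suppose also that the best of finitely many candidates has integrated squared error at most $\varepsilon$. Under ignorability, positivity and conditionally independent censoring, the best worst-case guarantee in large samples is $\varepsilon$ raised to the following power.

| Censoring law | Loss minimization | All estimators |
|---|---|---|
| Arbitrary ($j=1$) | $\alpha_1=\dfrac{2r+1}{2r+3}$ | $\beta_1=\dfrac{2r+2}{2r+3}$ |
| Bounded hazard ($j=2$) | $\alpha_2=\dfrac{r+1}{r+2}$ | $\beta_2=1$ |

For loss minimization, the loss may depend on $\varepsilon$, and our bounds match up to a factor $\log^2(1/\varepsilon)$. For general estimators they match up to constants.

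**Contributions.** Under these assumptions, we prove the following.

- There are two models with the same joint law of prediction, treatment and observed outcome, one with error at most $\varepsilon$ and the other with error at least of order $\varepsilon^{\alpha_j}/\log^2(1/\varepsilon)$. This is our main result (see Section 4.1).
- A discretized loss attains $\varepsilon^{\alpha_j}$. For $r=0$ and candidate hazards bounded away from zero, so does the SurvCaus likelihood, once it is averaged over shifts of a suitably sized grid (see Section 5.1).
- No estimator guarantees better than order $\varepsilon^{\beta_j}$, and comparing the candidates in pairs attains this order (see Sections 4.2 and 5.2).

## 2 Related works

Generalization bounds for representation balancing were developed for the square loss in [2, 3] and extended to the censored likelihood in [1]. If the censoring law is known, the inverse-weighted Brier score [4, 5] estimates differences of integrated squared errors without bias, and standard oracle inequalities apply [6].

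The closest guarantee that avoids a prespecified censoring estimator is that of Munch and Gerds [7]. They select event and censoring models jointly. Their oracle inequality concerns the observed state probabilities, so its approximation term includes the error of the censoring library. Our bounds involve the event curves alone.

Proper scores for censored data are studied in [8, 9, 10]. Properness compares a model with the truth, whereas we compare two imperfect models. Komiyama and Matsuda [11] study prediction performance under dependent censoring, where it is only partially identified. In our setting the true curves are identified. Ying [12] discusses the gap between uniform and total variation errors for doubly robust estimators in continuous time.

Bousquet, Kane and Moran [13] find the optimal approximation factor in density estimation. Amortila, Cao and Krishnamurthy [14] show that pairwise comparisons can beat least squares in misspecified regression under covariate shift. Their separation is by a density-ratio factor. Ours is by a power of the approximation error, and it applies to all bounded losses.

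Our proofs borrow several tools:

- minimax pairwise selection [15];
- the least-squares contrast for hazards [16] and averaging over shifted grids [17];
- the integration by parts behind pathwise Doob inequalities [18];
- random assignment of types to covariate values [19];
- the representation of a zero-diagonal matrix as a commutator with a diagonal matrix (see [20]).

## 3 Problem Statement and Background

### 3.1 Notations and context

Time is rescaled so that follow-up ends at $1$. We observe $n$ independent copies of $O=(X,T,Y^c,\delta)$. Here $X$ is the covariate, $T\in\{0,1\}$ is the treatment, $Y$ and $C$ are the event and censoring times, and
$$Y^c=Y\wedge C\wedge1,\qquad \delta=\mathbf 1\{Y\le C\wedge 1\}.$$
Given $X=x$ and $T=t$, the survival functions of $Y$ and $C$ are $\bar F^\star_t(x,\cdot)$ and $\bar H^\star_t(x,\cdot)$. We write $\mathbb P_n$ for the sample average.

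A *model* $f$ is a measurable map that assigns to each $x$ a pair of survival curves $f(x)=(\bar F^f_0(x,\cdot),\bar F^f_1(x,\cdot))$. We are given a finite set $\mathcal F$ of models. Fix $r\ge0$, $B,K>0$, $\eta\in(0,1)$ and $\kappa\in(0,1/2]$.

**Assumption 3.1.** The potential event and censoring times are independent of $T$ given $X$, and $Y\perp C\mid X,T$. For all $(x,t)$, we have $\mathbb P(T=t\mid X=x)\ge\kappa$ and $\bar H^\star_t(x,1)\ge\eta$.

**Assumption 3.2.** Each true or candidate event curve has a hazard whose Hölder norm of order $r$ on $[0,1]$ is at most $B$. This norm includes the supremum norm. For $r=0$, the hazard is only required to be measurable and bounded by $B$.

These assumptions hold throughout, including in our examples. In **case $j=1$** nothing more is assumed. In **case $j=2$** each censoring curve has a hazard bounded by $K$ on $[0,1]$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,B,K,\eta,\kappa$. The same holds for the threshold in "sufficiently small $\varepsilon$". A *randomized trial* is a population in which $T$ is a fair coin independent of the covariate and the potential times.

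### 3.2 Problem formulation

Let $\mathrm{CATE}^f=\bar F_1^f-\bar F_0^f$, and define $\mathrm{CATE}^\star$ likewise. We use mean-square versions of the criteria of [1]:
$$\mathrm{FSM}(f)=\sum_{t=0,1}\mathbb E_X\int_0^1(\bar F^f_t-\bar F^\star_t)^2(X,y)\,dy,$$
$$\mathrm{MCATE}(f)=\mathbb E_X\int_0^1(\mathrm{CATE}^f-\mathrm{CATE}^\star)^2(X,y)\,dy,$$
$$\mathrm{PEHE}(f)=\mathbb E_X(\mathrm{CATE}^f-\mathrm{CATE}^\star)^2(X,1).$$
Note that $\mathrm{MCATE}\le2\,\mathrm{FSM}$. The approximation error is
$$\mathrm{OPT}=\min_{f\in\mathcal F}\mathrm{FSM}(f).$$

**Definition 3.3.** A *loss* is a measurable function $L(f(X);O)$ of the predicted pair of curves and the observation. We require it to be bounded on every set of predictions satisfying Assumption 3.2 whose hazards are uniformly bounded away from zero. *Loss minimization* selects a minimizer of $\mathbb P_nL(f(X);O)$ over $\mathcal F$, with $L$ chosen before $\mathcal F$.

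This includes the likelihood term of SurvCaus, for any fixed grid and any fixed bounded weights $w(x,t)$. The exponents in the introduction can be written
$$\alpha_j=\frac{2r+j}{2r+j+2},\qquad\beta_j=\frac{2r+j+1}{2r+3}.$$

## 4 Bounding the Error from Below

### 4.1 Twin models

**Definition 4.1.** Two models $f,g$ are *twins* if $(f(X),T,Y^c,\delta)$ and $(g(X),T,Y^c,\delta)$ have the same law.

Twins have the same population likelihood on every grid, the same concordance index, and the same calibration curves. They also have the same Brier score with Kaplan–Meier weights. In an uncensored randomized trial, equality of Brier scores forces $\mathrm{FSM}(f)=\mathrm{FSM}(g)$. With censoring, their errors can have different orders.

**Theorem 4.2 (Twin models).** Let $j\in\{1,2\}$. For every sufficiently small $\varepsilon>0$, there are a randomized trial in case $j$ and twins $f,g$ such that
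$$\mathrm{FSM}(f)\le\varepsilon,\qquad \min\{\mathrm{MCATE}(g),\mathrm{PEHE}(g)\}\ge\frac{c\,\varepsilon^{\alpha_j}}{\log^2(1/\varepsilon)}.\tag{1}$$
All event hazards in this example are at least $c$.

We outline the construction; the proof is in Appendix A. We choose the censoring so that the observed law is an affine function of the event hazard. We then draw both predicted hazards from the same Gaussian law on $m$ time cells. Being twins reduces to one matrix identity.

The model $g$ receives an error with the same sign in all cells, which accumulates over time. The model $f$ receives an error that cancels between neighbouring cells. Rotations of the Gaussian vector, correlated with the censoring pattern, make the effects of these two errors on the joint law cancel exactly. A final reweighting keeps the hazards bounded without breaking the identity.

**Corollary 4.3 (Loss minimization).** Let $j\in\{1,2\}$ and let $\varepsilon$ be sufficiently small.

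(a) For every loss $L$, which may depend on $\varepsilon$, there are a randomized trial in case $j$ and models satisfying (1) such that
$$\liminf_{n\to\infty}\mathbb P\big(\mathbb P_nL(g(X);O)\le\mathbb P_nL(f(X);O)\big)\ge\tfrac12.$$

(b) Fix $n,n'$ and a rule that builds a $[0,1]$-valued loss $\hat L$ from an independent sample of $n'$ copies of $O$. There are a randomized trial in case $j$ and models satisfying (1) such that
$$\mathbb P\big(\mathbb P_n\hat L(g(X);O)\le\mathbb P_n\hat L(f(X);O)+\tfrac1n\big)\ge\tfrac1{14}.$$

After rescaling, part (b) covers bounded inverse-weighted and doubly robust losses whose nuisance functions are fitted on a separate sample.

### 4.2 Arbitrary estimators

The next bound also applies to estimators whose output lies outside $\mathcal F$.

**Theorem 4.4.** Let $j\in\{1,2\}$. For every sufficiently small $\varepsilon$, there is a class $\mathcal F$ of at most two models with the following property. For every $n$ and every estimator of the CATE, some randomized trial in case $j$ has $\mathrm{OPT}\le\varepsilon$ and
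$$\mathbb E\,\mathrm{MCATE}\ge c\,\varepsilon^{\beta_j}.$$
The same statement holds for the PEHE.

## 5 Attaining the Bounds

The procedures below use neither the propensity score nor the censoring law. The proofs are in Appendix B.

### 5.1 Derivation of the loss

**Discretization of durations.** For an integer $m\ge2$ and a shift $s\in[0,1]$, let
$$\tau_0=0,\qquad\tau_k=(k+s)/m,\qquad I_k=(\tau_{k-1},\tau_k]\quad(1\le k<m).$$
Let $\Pi_s$ be the $L^2[0,1]$ projection onto the functions that are polynomials of degree at most $\lfloor r\rfloor$ on each $I_k$ and vanish after $\tau_{m-1}$. If $\lambda$ is the hazard predicted by $f$ at $(X,T)$, set
$$L_m(f(X);O)=\int_0^1\Big[\int_0^{Y^c}(\Pi_s\lambda)^2(y)\,dy-2\delta\,(\Pi_s\lambda)(Y^c)\Big]ds.$$

**Theorem 5.1.** In case $j$, a minimizer $\hat f$ of $\mathbb P_nL_m$ over $\mathcal F$ satisfies
$$\mathbb E\big[\mathrm{FSM}(\hat f)+\mathrm{PEHE}(\hat f)\big]\lesssim m^2\,\mathrm{OPT}+m^{-2r-j}+\frac{\log|\mathcal F|}{n}.\tag{2}$$
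If $\mathrm{OPT}\le\varepsilon\le1$ and $m\asymp\varepsilon^{-1/(2r+j+2)}$, the right side is of order at most $\varepsilon^{\alpha_j}+n^{-1}\log|\mathcal F|$. Moreover, all twins satisfy $\mathrm{FSM}(g)\lesssim\mathrm{FSM}(f)^{\alpha_j}$.

**The SurvCaus likelihood.** On the same grid, put
$$q_k=1-e^{-\int_{I_k}\lambda},\qquad A_k=\mathbf 1\{Y^c>\tau_{k-1}\},\qquad N_k=\delta\,\mathbf 1\{Y^c\in I_k\}.$$
The discretized likelihood of [1], averaged over the shift, is
$$L_m^{\rm lik}=-\int_0^1\sum_{k<m}\big[N_k\log q_k+(A_k-N_k)\log(1-q_k)\big]ds.$$

**Proposition 5.2.** Let $r=0$, and suppose that the candidate hazards are at least $b>0$. Then a minimizer of $\mathbb P_nL_m^{\rm lik}$ satisfies (2), with a constant that also depends on $b$.

For small $b$, the example of Theorem 4.2 meets this condition. So for $r=0$, no other loss improves on the exponent of this likelihood.

### 5.2 Pairwise comparisons

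Let $\lambda,\lambda'$ be the hazards predicted by $f,g$ at $(X,T)$, and let $D(y)=\int_0^y(\lambda'-\lambda)$. Define
$$Z_{f,g}=\delta\,\varphi(Y^c)-\int_0^{Y^c}\varphi(y)\,\frac{\lambda(y)+\lambda'(y)}2\,dy,$$
where $\varphi$ is chosen as follows.

- In case $1$, let $y_1$ be the first maximizer of $|D|$ and let $\sigma$ be the sign of $D(y_1)$. Set $\varphi(y)=\sigma\big(\min_{[y,y_1]}\sigma D\big)_+$ for $y\le y_1$, and $\varphi(y)=0$ afterwards.
- In case $2$, set $\varphi(y)=\int_y^1e^{-2\omega z}D(z)\,dz$, with $\omega=2(B+K)e^B/\eta$.

In both cases $Z_{g,f}=-Z_{f,g}$. We select
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F}\ \mathbb P_nZ_{f,g}.\tag{3}$$

**Theorem 5.3.** In case $j$, the rule (3) satisfies
$$\mathbb E\,\mathrm{FSM}(\hat f)\lesssim\mathrm{OPT}^{\beta_j}+\frac{\log|\mathcal F|}n.$$
In case $1$, the same bound holds for the PEHE.

## 6 Conclusion and discussion

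The likelihood excess risk in the guarantees of [1] can be replaced by the error of the survival curves, at a price that we have determined. For bounded event hazards and arbitrary censoring, loss minimization pays a cube root. Balancing the treatment groups does not address this cost, because the examples are already balanced. Pairwise comparisons improve the exponent to $2/3$, and no estimator does better. If the censoring hazard is bounded, pairwise comparisons lose only a constant factor in integrated error, while loss minimization still pays a square root.

These are worst-case results for finite classes, with no regularity in the covariates. They do not rule out better guarantees when the censoring law can be estimated accurately. The optimal losses use a bound on $\mathrm{OPT}$ to choose the grid, whereas the pairwise rule does not. We do not know whether the logarithmic factor in (1) can be removed.

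## Appendix A. Details for Section 4

Cumulative event hazards lie in $[0,B]$. Differences of survival curves are therefore pointwise comparable to differences of cumulative hazards. We use this in both appendices.

### A.1 A linear submodel

Fix $\nu\in(0,B/2]$ and $\rho\in(0,1)$ such that
$$\rho e^{-2\nu}\ge\eta,\qquad 2\nu+2(1-\rho)/\rho\le K.$$
In all our examples, the control arm is uncensored, has constant hazard $\nu$, and is predicted exactly by every model. We describe the treated arm.

Let $m=2^J$ with $J\ge2$. Fix a smooth $u\ge0$ with compact support in $(0,1/2)$ and $\int u=1$. For $1\le k\le m$, put $u_k(y)=u(my-k+1)$. For an amplitude $a>0$ and $z\in\mathbb R^m$, define
$$\lambda_z=\nu+a\sum_kz_ku_k.$$
The bumps have disjoint supports. Hence there is a constant $c_0>0$ such that
$$a\|z\|_\infty\le c_0m^{-r}\tag{4}$$
implies that $\lambda_z$ satisfies Assumption 3.2 and $\nu/2\le\lambda_z\le2\nu$.

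A *profile* is a matrix $W=\mathrm{diag}(w_1,\dots,w_m)$ with $1=w_1\ge\dots\ge w_m\ge\rho$. Let $w(y)$ equal $w_k$ on the first half of the cell $[(k-1)/m,k/m]$, and move linearly to $w_{k+1}$ on the second half. Here $w_{m+1}=w_m$.

An individual of *type* $(z,W)$ has event hazard $\lambda_z$ and censoring curve
$$\bar H(y)=w(y)\exp\Big(-\int_0^y(2\nu-\lambda_z)\Big).$$
Under (4), this is a survival curve with $\bar H(1)\ge\eta$. Its hazard is at most $K$ when $W=I$, and also for the *linear profile* $w_k=1-(1-\rho)(k-1)/m$.

The probability of being at risk at time $y$ is $e^{-2\nu y}w(y)$, so the law of $Y^c$ does not depend on $z$. Observed events have subdensity $e^{-2\nu y}w(y)\lambda_z(y)$. Thus, for every bounded $\psi$,
$$\mathbb E_{z,W}\,\psi(Y^c,\delta)=\mathbb E_{0,W}\,\psi(Y^c,\delta)+b_\psi^\top Wz,\tag{5}$$
where
$$(b_\psi)_k=a\int_0^1 u_k(y)e^{-2\nu y}\{\psi(y,1)-\psi(y,0)\}\,dy.$$
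The vector $b_\psi$ does not depend on $W$.

### A.2 A matrix identity

A *block* consists of a profile $W$, two jointly Gaussian vectors $\xi,\xi'$ that each have law $N(0,I_m)$, and a choice $\xi^\star\in\{\xi,\xi'\}$. These three vectors will describe $f$, $g$ and the truth. The *defect* of the block is the matrix
$$W\,\mathbb E[\xi^\star(\xi-\xi')^\top].$$
A block is *free* if $\xi^\star=\xi$. The defect of a finite family of blocks with positive weights is the weighted sum of their defects.

For a matrix $\Gamma$ with operator norm at most $1$, take
$$\xi'=\Gamma^\top\xi+(I-\Gamma^\top\Gamma)^{1/2}\zeta,$$
where $\zeta$ is an independent standard Gaussian vector. This gives a free block, denoted by $(W,\Gamma)$, with defect $W(I-\Gamma)$.

Let $v=m^{-1/2}(1,\dots,1)^\top$. Let $N$ be the matrix that swaps coordinates $2k-1$ and $2k$ for every $k$. Then $Q=(I-N)/2$ projects onto the vectors with opposite entries in each pair. We distinguish two blocks.

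- The *coarse block* is the free block $(I,I-vv^\top)$. Its defect is $vv^\top$, and $\xi'-\xi$ has law $N(0,2vv^\top)$.
- The *fine block* has $W=I$, $\Gamma=I-Q$ and $\xi^\star=\xi'$. Its defect is $-Q$, and $\xi'-\xi$ has law $N(0,2Q)$.

**Lemma A.1.** Let $P$ be an orthogonal projection that commutes with a profile $W$. Let $A$ be antisymmetric, with $PAP=A$ and $\|A\|\le1$. For $0<\theta\le1$, there are three free blocks of weight $1$, with profiles $W$ or $I$, whose total defect is
$$\frac\theta2(WA-AW)+2\theta^2P.$$

*Proof.* The matrix $A'=(WA+AW)/2$ is antisymmetric, and satisfies $PA'P=A'$ and $\|A'\|\le1$. Use the blocks
$$(W,\ I-\theta^2P-\theta A),\qquad(I,\ I-\theta^2P+\theta A'),\qquad(I,\ I-\theta^2(I-W)P).$$
For the first, $\Gamma^\top\Gamma=(I-\theta^2P)^2+\theta^2A^\top A$. This is the identity on the kernel of $P$. On the range of $P$, its norm is at most $(1-\theta^2)^2+\theta^2\le1$. The second block is checked in the same way. The third matrix is symmetric with eigenvalues in $[0,1]$.

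The three defects are $\theta^2WP+\theta WA$, $\ \theta^2P-\theta A'$ and $\theta^2(I-W)P$. Their sum is as stated. ∎

**Lemma A.2.** There is a family with zero defect that consists of the coarse block with weight $1$, the fine block with weight at most $11/m$, and further free blocks. Its total weight $\Omega$ can be taken to satisfy:

1. $\Omega\asymp J^2$, if all profiles are allowed;
2. $\Omega\asymp m$, if only $I$ and the linear profile are allowed.

*Proof.* It suffices to add free blocks to the coarse block so that the defect becomes $sQ$ with $0<s\le11/m$. The fine block with weight $s$ then cancels it. Only upper bounds on $\Omega$ are needed, since we can add the block $(I,I)$, whose defect is zero.

*Part 1.* For a dyadic interval $S\subset\{1,\dots,m\}$, put $v_S=|S|^{-1/2}\mathbf 1_S$. If $S$ has left and right halves $S_-,S_+$, put
$$P_S=v_{S_-}v_{S_-}^\top+v_{S_+}v_{S_+}^\top,\qquad N_S=v_{S_-}v_{S_+}^\top+v_{S_+}v_{S_-}^\top.$$
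Let $W$ equal $1$ up to the end of $S_-$ and $\rho$ afterwards. Let $A=v_{S_+}v_{S_-}^\top-v_{S_-}v_{S_+}^\top$. Then $W$ commutes with $P_S$, and $WA-AW=-(1-\rho)N_S$.

Apply Lemma A.1 with $\theta=(1-\rho)/(4J)$, and multiply the weights by $8J/(1-\rho)^2$. We obtain free blocks of total weight $O(J)$ with defect
$$G_S=P_S/J-N_S.$$
Since $v_Sv_S^\top=(P_S+N_S)/2$,
$$v_Sv_S^\top+\tfrac12G_S=\frac{1+1/J}{2}\big(v_{S_-}v_{S_-}^\top+v_{S_+}v_{S_+}^\top\big).\tag{6}$$

Put $\gamma_i=2^{-i}(1+1/J)^i$. Start from $vv^\top$. For $i=0,\dots,J-1$, add $\gamma_iG_S/2$ for each of the $2^i$ dyadic intervals of depth $i$. By (6), the resulting defect is $\gamma_JI$. Since $2^i\gamma_i\le e$, the added weight is $O(J^2)$.

Finally, put $\gamma=\gamma_J/(1-1/J)$, and add $\gamma G_S$ for each dyadic interval of size two. The added weight is $O(J)$, and the defect becomes
$$\gamma_JI+\gamma(I/J-N)=\gamma(I-N)=2\gamma Q.$$
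We have $2\gamma\le4e/m\le11/m$.

*Part 2.* Let $W$ be the linear profile and $P=I$. Put
$$A_{kk}=0,\qquad A_{kl}=\frac{1+2N_{kl}}{6(k-l)}\quad(k\ne l).$$
Hilbert's inequality [21] states that the matrix with zero diagonal and off-diagonal entries $1/(k-l)$ has operator norm at most $\pi$. Hence $\|A\|\le(\pi+2)/6\le1$. Entry by entry,
$$WA-AW=\frac{1-\rho}6\Big(\frac{I-2N}m-vv^\top\Big).$$
Apply Lemma A.1 with $\theta=(1-\rho)/(24m)$, and multiply the weights by $288m/(1-\rho)^2$. The total weight is $O(m)$, and the defect is
$$\frac{I-2N}m-vv^\top+\frac Im=\frac4mQ-vv^\top.$$
Adding the coarse block gives $4Q/m$. ∎

### A.3 Proof of Theorem 4.2

Take $m$ large, and use the family from part $j$ of Lemma A.2, with weights $p_i$ and profiles $W_i$. Set
$$\ell=4\sqrt{\log m},\qquad a=c_0m^{-r}/\ell,\qquad h(z)=\max(1,\|z\|_\infty/\ell),\qquad\bar z=z/h(z).$$
Every $\bar z$ satisfies (4).

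**The population.** Each realization of block $i$ contributes two kinds of individuals. Their masses below are densities with respect to the Gaussian law of the block.

| Kind | Mass | Hazard predicted by $f$ | Hazard predicted by $g$ | True type |
|---|---|---|---|---|
| Direct | $p_i\,h(\xi^\star)$ | $\lambda_{\bar\xi}$ | $\lambda_{\bar\xi'}$ | $(\bar\xi^\star,W_i)$ |
| Reversed | $p_i\,(h(\xi^\star)-1)$ | $\lambda_{\bar\xi'}$ | $\lambda_{\bar\xi}$ | $(0,W_i)$ |

Call a realization *good* if $\|\xi\|_\infty$ and $\|\xi'\|_\infty$ are at most $\ell$. In every block, Gaussian tail bounds give
$$\mathbb P(\text{not good})+\mathbb E[h(\xi^\star)-1]\lesssim m^{-7}.\tag{7}$$
The total mass therefore lies between $\Omega$ and $2\Omega$, and we normalize it to $1$. The result is a Borel probability measure on a Euclidean space. It is the law of $\Theta(X)$ for some measurable $\Theta$, with $X$ uniform on $[0,1)$. This defines the trial and the two models. In case $2$, the profiles used give censoring hazards at most $K$.

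**The models are twins.** Let $\chi(z)$ be any bounded measurable function of the prediction $\lambda_{\bar z}$, and let $\psi$ be bounded. In the treated arm, consider the expectation of $\chi\cdot\psi(Y^c,\delta)$ for $f$ minus that for $g$. Write $h=h(\xi^\star)$ and $\mu_i=\mathbb E_{0,W_i}\psi$. By (5), up to normalization, this difference is
$$\sum_ip_i\,\mathbb E_i\Big[\{\chi(\xi)-\chi(\xi')\}\big\{h\,(\mu_i+b_\psi^\top W_i\xi^\star/h)-(h-1)\mu_i\big\}\Big].$$
The second factor equals $\mu_i+b_\psi^\top W_i\xi^\star$. The term $\mu_i$ contributes zero, because $\xi$ and $\xi'$ have the same law.

Gaussian regression gives $\mathbb E_i[\xi^\star\mid\xi]=\mathbb E_i[\xi^\star\xi^\top]\,\xi$, and likewise for $\xi'$. With $\zeta$ standard Gaussian, the remaining term is
$$b_\psi^\top\Big(\sum_ip_iW_i\,\mathbb E_i[\xi^\star(\xi-\xi')^\top]\Big)\mathbb E[\zeta\chi(\zeta)].$$
It vanishes by Lemma A.2. The joint laws therefore agree in the treated arm.

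Taking $\psi=1$ shows that $f(X)$ and $g(X)$ have the same law. In the control arm the outcome is independent of $X$, so the joint laws agree there too.

**The error of $f$.** The model $f$ is exact for direct individuals of free blocks. For a good realization of the fine block, $\xi'-\xi$ has opposite entries in each pair. The error of the cumulative hazard then returns to zero after each pair of cells. Within pair $k$ it is at most $a|\xi'_{2k}-\xi_{2k}|/m$, a quantity with second moment $a^2/m^2$.

By (7), all remaining individuals have total probability $O(m^{-7})$. Their squared error is $O(a^2\ell^2)$. Since $\Omega\lesssim m$,
$$\mathrm{FSM}(f)\lesssim\frac1{\Omega m}\cdot\frac{a^2}{m^2}+\frac{a^2\ell^2}{m^7}\lesssim\frac{a^2}{\Omega m^3}.\tag{8}$$

**The error of $g$.** In the coarse block, $\xi'-\xi=Vv$ with $V\sim N(0,2)$. For a good realization and every $y\in[1/2,1]$, the cumulative hazard of $g$ is wrong by at least $a|V|/(2\sqrt m)$. By (7) and the Cauchy–Schwarz inequality, $\mathbb E[V^2\mathbf 1_{\rm good}]\ge1$ for large $m$. Hence
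$$\min\{\mathrm{MCATE}(g),\mathrm{PEHE}(g)\}\gtrsim\frac{a^2}{\Omega m}.\tag{9}$$

**Choice of $m$.** The last expression in (8) has order $m^{-2r-3}(\log m)^{-3}$ in case $1$, and $m^{-2r-4}(\log m)^{-1}$ in case $2$. Take the smallest power of two for which the bound (8), including its constant, is at most $\varepsilon$. Then $a^2/(\Omega m^3)\asymp\varepsilon$, and
$$m\gtrsim\big(\varepsilon\log^3(1/\varepsilon)\big)^{-1/(2r+j+2)}.$$
The bound (9) has order $\varepsilon m^2$. Since $6/(2r+j+2)\le2$, this proves (1). ∎

### A.4 Proof of Corollary 4.3

(a) For $s\in[0,1)$, replace $\Theta(x)$ by $\Theta(x+s\bmod1)$. This changes neither model's error. If $s$ is uniform, then $\Theta(X+s\bmod 1)$ is independent of $X$. By the twin property,
$$\mathbb E[L(g(X);O)-L(f(X);O)]$$
has average zero over $s$, even though $L$ may use $X$. Choose $s$ for which it is nonpositive.

The loss differences are then bounded and i.i.d. with nonpositive mean. If their variance is positive, the claim follows from the central limit theorem. Otherwise it is immediate.

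(b) Use the population of Theorem 4.2 for $\varepsilon/2$. Let $X$ be uniform on $\{1,\dots,M\}$, and attach to each value an independent individual drawn from that population.

Condition on all $n+n'$ covariates, assumed distinct, and on the sample used to build $\hat L$. The variables
$$1+\hat L(g(X_i);O_i)-\hat L(f(X_i);O_i),\qquad i=1,\dots,n,$$
are then independent and nonnegative. By the twin property, each has mean $1$. Feige's inequality [22, Theorem 1] states that such variables have a sum below $n+1$ with probability at least $1/13$.

As $M\to\infty$, the covariates are distinct with probability tending to $1$. By the law of large numbers, the finite population also satisfies (1), with a smaller $c$, with probability tending to $1$. So for large $M$, some assignment satisfies (1) and gives the required event probability at least $1/14$. ∎

### A.5 Proof of Theorem 4.4

**Case 1.** Take $a=c_0m^{-r}/2$, $W=\mathrm{diag}(1,\rho,\dots,\rho)$, and
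$$z=\Big(1,-\frac2{1+\rho},0,\dots,0\Big)^\top,\qquad z'=\Big(-1,\frac{2\rho}{1+\rho},0,\dots,0\Big)^\top.$$
Then $Wz+z'=0$, and both vectors have coordinate sum $-(1-\rho)/(1+\rho)$. Let $\mathcal F$ consist of the two models with treated hazards $\lambda_z$ and $\lambda_{-z}$, constant in $x$.

Let $X$ be uniform on $n^2$ values. In world $\sigma\in\{-1,1\}$, give each value independently the type $(\sigma z,W)$ or $(\sigma z',I)$, with equal probabilities. The cumulative hazards of these types differ only on the first two cells, and by $O(m^{-r-1})$. Hence $\mathrm{OPT}\lesssim m^{-2r-3}$ for every assignment.

The sampled covariates are distinct with probability at least $1/2$. On that event, (5) and $Wz+z'=0$ show that the data have the same law in both worlds, after averaging over assignments.

On $[1/2,1]$, the true CATE depends only on $\sigma$ and on time, and its two values differ by at least $cm^{-r-1}$. The average of the squared distances from any estimate to these values is at least a quarter of their squared difference. The average risk is therefore at least $cm^{-2r-2}$, for both the MCATE and the PEHE. Taking $m\asymp\varepsilon^{-1/(2r+3)}$, large enough that $\mathrm{OPT}\le\varepsilon$, proves the claim.

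**Case 2.** Let $\mathcal F$ contain only the model with hazard $\nu$, and let there be no censoring. Let $X$ be uniform on $2n$ values. Give these values treated hazards $\nu\pm c\sqrt\varepsilon$, with independent fair signs. For small $c$, we have $\mathrm{OPT}\le\varepsilon$. At least half of the values are unsampled, and their signs are independent of the data. The average risk is thus at least a constant times $\varepsilon$. ∎

## Appendix B. Details for Section 5

### B.1 A selection lemma

Fix $f\in\mathcal F$ attaining $\mathrm{OPT}$.

**Lemma B.1.** Let $Z_{g,g'}=-Z_{g',g}$ be functions of $O$, bounded by $C$. Suppose that there are nonnegative functions $\Delta_g(x,t)$ and $e(x,t)$ such that, for every $g\in\mathcal F$,
$$\mathbb E[Z_{f,g}\mid X,T]\le-c\Delta_g^2+e,\qquad\mathbb E[Z_{f,g}^2\mid X,T]\le C\Delta_g^2.\tag{10}$$
Then the rule (3) satisfies
$$\mathbb E\sum_t\int\Delta_{\hat f}(x,t)^2\,d\mathbb P_X(x)\lesssim\mathbb E\,e(X,T)+\frac{\log|\mathcal F|}n.$$

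*Proof.* Put $d_g=\mathbb E\Delta_g(X,T)^2$ and $\bar e=\mathbb Ee(X,T)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, a small constant $\theta>0$ gives
$$\mathbb E\exp(\theta Z_{f,g})\le\exp\{\theta(\bar e-cd_g/2)\}.$$
Let $V=\max_g(\mathbb P_nZ_{f,g}+cd_g/2)$. Then $\mathbb E\exp(n\theta V)\le|\mathcal F|\exp(n\theta\bar e)$. By Jensen's inequality, $\mathbb EV\le\bar e+\log|\mathcal F|/(n\theta)$.

By antisymmetry and the definition of $\hat f$,
$$cd_{\hat f}/2\le V+\mathbb P_nZ_{\hat f,f}\le V+\max_g\mathbb P_nZ_{f,g}\le2V.$$
Finally, $\sum_t\int\Delta_g(x,t)^2d\mathbb P_X(x)\le d_g/\kappa$. ∎

When $Z_{g,g'}=L(g(X);O)-L(g'(X);O)$, the rule (3) is exactly loss minimization.

In what follows we condition on $(X,T)=(x,t)$. Let $\lambda,\lambda',\lambda^\star$ be the hazards of $f$, $g$ and the truth, and put
$$D(y)=\int_0^y(\lambda'-\lambda),\qquad U(y)=\int_0^y(\lambda-\lambda^\star),\qquad R=\bar F^\star_t\bar H^\star_t.$$
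The function $R$ is nonincreasing, with $R_0:=\eta e^{-B}\le R\le1$. In case $2$ it is $(B+K)$-Lipschitz. Observed events have subdensity $R\lambda^\star$. We also have $\sum_t\mathbb E_X\|U\|_2^2\lesssim\mathrm{OPT}$.

On each interval of length $1/m$, the function $U$ is within $O(m^{-r-1})$ of a polynomial of bounded degree. Equivalence of norms for polynomials gives, for all real $m\ge1$,
$$\|U\|_\infty^2\lesssim m\|U\|_2^2+m^{-2r-2}.\tag{11}$$

### B.2 Proof of Theorem 5.1

Let $Z=L_m(f(X);O)-L_m(g(X);O)$. Put $d_s=\Pi_s(\lambda'-\lambda)$ and $\Delta^2=\int_0^1\|d_s\|_2^2\,ds$.

The projections are uniformly bounded on $L^\infty$, so $|Z|\lesssim1$. Also,
$$|Z|\lesssim\int_0^1\big(\|d_s\|_2+\delta|d_s(Y^c)|\big)ds.$$
The event subdensity is bounded, so $\mathbb EZ^2\lesssim\Delta^2$. Expanding the squares gives
$$\mathbb EZ=-\int_0^1\Big[\int Rd_s^2+2\int Rd_s\,\Pi_s(\lambda-\lambda^\star)+2\int Rd_s\,(\Pi_s\lambda^\star-\lambda^\star)\Big]ds.\tag{12}$$
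The first term in brackets is at least $R_0\|d_s\|_2^2$.

**Second term.** Each orthonormal Legendre polynomial $p$ used on $I_k$ satisfies $\|p\|_\infty\lesssim m^{1/2}$ and $\|p'\|_2\lesssim m$. Integration by parts gives
$$\Big|\int_{I_k}p\,dU\Big|\lesssim m^{1/2}\big(|U(\tau_{k-1})|+|U(\tau_k)|\big)+m\|U\|_{L^2(I_k)}.$$
We have $U(0)=0$, and
$$\int_0^1\sum_{1\le k<m}U(\tau_k)^2\,ds\le m\|U\|_2^2.\tag{13}$$
Therefore $\int_0^1\|\Pi_s(\lambda-\lambda^\star)\|_2^2\,ds\lesssim m^2\|U\|_2^2$. The second term contributes at most $C\Delta\,m\|U\|_2$ to (12).

**Third term.** On $I_k$, the residual $\Pi_s\lambda^\star-\lambda^\star$ is $O(m^{-r})$ and is orthogonal to $d_s$. We may thus replace $R$ by $R-R(\tau_{k-1})$ on that cell.

Let $o_k$ be the oscillation of $R$ on $I_k$. These oscillations sum to at most $1$, and in case $2$ each is $O(1/m)$. Hence $\sum_ko_k^2\lesssim m^{1-j}$, and
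$$\Big|\int Rd_s(\Pi_s\lambda^\star-\lambda^\star)\Big|\lesssim m^{-r-1/2}\sum_ko_k\|d_s\|_{L^2(I_k)}\lesssim m^{-r-j/2}\|d_s\|_2.$$

By Young's inequality, (10) holds with
$$e\lesssim m^2\|U\|_2^2+m^{-2r-j}.\tag{14}$$

**Returning to the curves.** We claim that
$$\|D\|_\infty\lesssim\Delta+m^{-r-1}.\tag{15}$$
Fix $s$. The projection preserves the integral over each cell. So for $y\le\tau_{m-1}$, the difference $D(y)-\int_0^yd_s$ comes from one partial cell, and is $O(m^{-r-1})$.

On $[\tau_{m-2},1]$, the function $\lambda'-\lambda$ is within $O(m^{-r})$ of a polynomial of degree at most $\lfloor r\rfloor$. This polynomial is within $O(m^{-r})$ of $d_s$ on $I_{m-1}$. By equivalence of norms,
$$|\lambda'-\lambda|\lesssim m^{1/2}\|d_s\|_2+m^{-r}\quad\text{on }[\tau_{m-1},1].$$
This last interval has length at most $1/m$. Thus $\|D\|_\infty\lesssim\|d_s\|_2+m^{-r-1}$, and averaging over $s$ gives (15).

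The cumulative hazard error of $g$ is $D+U$. By (11) and (15),
$$\|D+U\|_\infty^2\lesssim\Delta^2+m\|U\|_2^2+m^{-2r-2}.\tag{16}$$
Lemma B.1, (14) and (16) now give (2).

The estimates (10), (14) and (16) hold for any pair of models. If $f$ and $g$ are twins, then $Z$ has unconditional mean zero, because $L_m$ uses $X$ only through the prediction. Hence $\mathbb E\Delta^2\lesssim\mathbb Ee$, and
$$\mathrm{FSM}(g)\lesssim m^2\,\mathrm{FSM}(f)+m^{-2r-j}\qquad\text{for all }m\ge2.$$
Optimizing over $m$ proves the last claim. ∎

### B.3 Proof of Proposition 5.2

Let $q_k,q_k',q_k^\star$ correspond to $\lambda,\lambda',\lambda^\star$. Then $q_k,q_k'\asymp1/m$, and both are bounded away from $1$. Let $Z$ be the loss of $f$ minus that of $g$, and put
$$\Delta^2=\int_0^1m\sum_k(q_k-q_k')^2\,ds.$$
We have $|Z|\lesssim\int_0^1\sum_k(mN_k+1)|q_k-q_k'|\,ds$. At most one $N_k$ is nonzero, and $\mathbb EN_k\lesssim1/m$. It follows that $|Z|\lesssim1$ and $\mathbb EZ^2\lesssim\Delta^2$.

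Put $\tilde q_k=\mathbb EN_k/\mathbb EA_k$, and let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Then
$$\mathbb EZ=\int_0^1\sum_kR(\tau_{k-1})\big\{\mathrm{kl}(\tilde q_k,q_k)-\mathrm{kl}(\tilde q_k,q_k')\big\}ds.$$
We have $\tilde q_k\le q_k^\star\lesssim1/m$, and the standard bounds
$$\frac{(p-q)^2}{2\max(p,q)}\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$
Together with $(\tilde q_k-q_k')^2\ge\frac12(q_k-q_k')^2-(\tilde q_k-q_k)^2$, they give
$$\mathbb EZ\le-c\Delta^2+C\int_0^1m\sum_k(\tilde q_k-q_k)^2\,ds.$$

The difference $q_k^\star-\tilde q_k$ is at most $q_k^\star/\eta$ times the oscillation of $\bar H_t^\star$ on $I_k$. As in B.2, this gives $m\sum_k(q_k^\star-\tilde q_k)^2\lesssim m^{-j}$. Also, $|q_k-q_k^\star|\le|U(\tau_k)-U(\tau_{k-1})|$. By (13), we obtain (14) with $r=0$.

Finally, $\|D\|_\infty\lesssim\sum_k|q_k-q_k'|+1/m$ for every $s$. The Cauchy–Schwarz inequality gives (15) with $r=0$, and we conclude as in B.2. ∎

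### B.4 Proof of Theorem 5.3

In both cases,
$$\mathbb EZ_{f,g}=-\frac12\int\varphi R\,dD-\int\varphi R\,dU,\qquad|Z_{f,g}|\le(1+B)\|\varphi\|_\infty.\tag{17}$$

**Case 1.** Put $\Delta=\|D\|_\infty=\|\varphi\|_\infty$. Changing the signs of $D$ and $\varphi$ together leaves the following estimates unchanged, so suppose that $D(y_1)\ge0$.

On $[0,y_1]$, the function $\varphi$ is continuous and nondecreasing, starts at $0$, and increases only where $\varphi=D$. Moreover, $D\ge\varphi$ wherever $\varphi>0$. For $y\le y_1$, integration by parts gives
$$\int_0^y\varphi\,dD=\varphi(y)D(y)-\tfrac12\varphi(y)^2\ge0.$$
For $y\ge y_1$, this integral equals $\Delta^2/2$. Integration by parts also gives $|\int_0^y\varphi\,dU|\le2\Delta\|U\|_\infty$ for every $y$.

Almost everywhere, $R$ is a mixture of the indicators $\mathbf 1_{[0,y]}$. The mixing measure has total mass at most $1$, and mass at least $R_0$ at $y=1$. Therefore
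$$\int\varphi R\,dD\ge R_0\Delta^2/2,\qquad\Big|\int\varphi R\,dU\Big|\le2\Delta\|U\|_\infty.$$
By (17), condition (10) holds with $e\lesssim\|U\|_\infty^2$. Since $\|D+U\|_\infty\le\Delta+\|U\|_\infty$, Lemma B.1 and (11) give
$$\mathbb E[\mathrm{FSM}(\hat f)+\mathrm{PEHE}(\hat f)]\lesssim m\,\mathrm{OPT}+m^{-2r-2}+\frac{\log|\mathcal F|}n$$
for all $m\ge1$. Optimizing over $m$ gives the exponent $\beta_1$.

**Case 2.** Put $\Delta=\|e^{-\omega\,\cdot}D\|_2$. Then $\Delta\asymp\|D\|_2$, and both $\|\varphi\|_\infty$ and $\|\varphi'\|_2$ are at most $\Delta$. Since
$$e^{\omega y}\varphi(y)=\int_y^1e^{-\omega(z-y)}\,e^{-\omega z}D(z)\,dz,$$
Young's convolution inequality gives $\|e^{\omega\,\cdot}\varphi\|_2\le\Delta/\omega$.

We have $D(0)=U(0)=\varphi(1)=0$, so integration by parts produces no boundary terms. It gives
$$\int\varphi R\,dD=\int Re^{-2\omega y}D^2\,dy-\int D\varphi R'\,dy\ge\Big(R_0-\frac{B+K}\omega\Big)\Delta^2=\frac{R_0}2\Delta^2,$$
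and
$$\Big|\int\varphi R\,dU\Big|=\Big|\int U(\varphi R)'\,dy\Big|\lesssim\Delta\|U\|_2.$$
By (17), condition (10) holds with $e\lesssim\|U\|_2^2$. Since $\|D+U\|_2\lesssim\Delta+\|U\|_2$, Lemma B.1 gives
$$\mathbb E\,\mathrm{FSM}(\hat f)\lesssim\mathrm{OPT}+\frac{\log|\mathcal F|}n.\qquad∎$$
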